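# Tight Bounds on Extra Propagations for Gradient-Norm Sharpness-Aware Training in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware training propagates each mini-batch twice, and many schemes try to skip the second propagation. We determine how many extra propagations are unavoidable. We study the loss plus $\gamma$ times the expected mini-batch gradient norm, for independent mini-batches with bounded gradient variance and bounded second and third derivatives. For fixed problem parameters, every algorithm whose cost is independent of the dimension needs $\Omega(\epsilon^{-4})$ extra propagations in the worst case to reach an $\epsilon$-stationary point, however many first propagations it makes. The loss alone requires only $O(\epsilon^{-3})$ propagations in total, so the worst-case price of the penalty is polynomial. The randomized scheme G-RST matches our bound. We then replace the norm by $\sqrt{\mu^2+\|\nabla\ell\|^2}$ with $\mu$ small. The optimal count becomes $\Theta(\min\{\epsilon^{-4},\mu^{-1/2}\epsilon^{-3}\})$, and a recursive randomized scheme attains the second term. The dependence on $\gamma$ is also tight when the initial gap and the negative curvature of the mean loss are at most $\gamma$.

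## 1 Introduction

Sharpness-aware minimization (SAM) [1] computes a gradient on a mini-batch, perturbs the weights along it, and computes a second gradient on the same mini-batch. The second forward-backward propagation doubles the cost of an iteration. Efficient variants perform it periodically [2], trigger it adaptively [3], or replace it with information from past iterates [4].

Zhao, Zhang and Hu [5] decide on the second propagation by a Bernoulli trial. They measure a scheme by its expected number of extra propagations. They also identify its target as a gradient-norm penalty [6], and their general scheme G-RST reweights the selected steps so that the penalty is kept at any selection probability. Their convergence theorem concerns the unpenalized loss, which can be minimized with no extra propagations at all. It therefore leaves the main question open: *how many extra propagations does the penalized objective require?*

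We answer this question in the oracle model of nonconvex stochastic optimization, with independent mini-batches, bounded variance, and bounded second and third derivatives. Our contributions are as follows.

1. We prove a lower bound on extra propagations for all algorithms in high dimension. For penalty weight $\gamma\le1$, initial gap $\Delta\le\gamma$ and small $\epsilon$, it is $\Omega(\Delta\gamma^3\epsilon^{-4})$. It holds even if the mean loss is convex and training starts at its minimizer.
2. We show that G-RST with a constant probability attains this bound, up to an absolute constant, when the negative curvature of the mean loss is at most $\gamma$. Without that condition it still attains the exponent of $\epsilon$.
3. We transfer both bounds to the minimax objective of SAM, in an explicit range of accuracies.
4. We determine the effect of a small stabilizer $\mu$ in the normalization. The optimal count changes form at $\mu=(\epsilon/\gamma)^2$, and we give an algorithm that matches the lower bound above this value.

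### 1.1 Other Related Works

Most convergence analyses of SAM and its intermittent variants measure the gradient of the unpenalized loss [3, 5, 7, 8]. The effect of computing sharpness separately on each mini-batch is studied in [1, 7, 9].

The closest lower bounds are those of Arjevani et al. [10]. They prove $\Omega(\epsilon^{-4})$ under bounded variance alone, and $\Omega(\epsilon^{-3})$ when the stochastic gradients are mean-square Lipschitz. SPIDER [11] attains the latter. Our sample losses are smooth, so their $\epsilon^{-4}$ bound does not apply here. Their bounds also do not separate first propagations from extra ones. Chen et al. [12] study sample reuse for second-order stationarity and characterize the total number of evaluations.

We borrow the idea of a chain of hidden directions, with a soft projection, from Carmon et al. [13]. The analysis of G-RST follows the Moreau envelope argument of Davis and Drusvyatskiy [14]. Our recursive scheme builds on SARAH [15], including its use of co-coercivity for convex samples, and on the random refreshes of PAGE [16].

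## 2 Method

### 2.1 Overview of the Sharpness-Aware Objective

Let $\xi$ be a random mini-batch with loss $\ell(\cdot,\xi)\in C^3(\mathbb R^d)$, and let $L=\mathbb E\ell$. We study
$$
F(\theta)=L(\theta)+\gamma\,\mathbb E\,r(\theta,\xi),\qquad r(\theta,\xi)=\sqrt{\mu^2+\|\nabla\ell(\theta,\xi)\|^2}.
$$
The case $\mu=0$ is the penalty of [5, 6], applied to each mini-batch. Throughout, $0<\gamma\le1\le\sigma$ and $\mu,\nu\in[0,1]$. The letters $c,C$ denote positive absolute constants, and tensor norms are operator norms.

**Assumption 1.** For all $\theta$ and $\xi$,
$$
\|\nabla^2\ell\|\le1,\qquad\|\nabla^3\ell\|\le1,\qquad\mathbb E\|\nabla\ell-\nabla L\|^2\le\sigma^2,\qquad\nabla^2L\succeq-\nu I,
$$
and $F(0)-\inf F\le\Delta$.

Any two finite bounds on $\nabla^2\ell$ and $\nabla^3\ell$ can be made equal to one by rescaling $\theta$ and $\ell$. The choice $\nu=1$ is no restriction.

Put $u=\nabla\ell/r$, with $u=0$ when $r=0$. The function $r$ is 1-Lipschitz. The Cauchy–Schwarz inequality and Taylor's theorem give
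$$
r(\theta',\xi)\ge r(\theta,\xi)+\langle\nabla^2\ell(\theta,\xi)u,\theta'-\theta\rangle-\tfrac12\|\theta'-\theta\|^2.\tag{1}
$$
A second propagation with radius $\rho$ produces
$$
h(\theta,\xi)=\frac{\nabla\ell(\theta+\rho u,\xi)-\nabla\ell(\theta,\xi)}{\rho},\qquad\|h\|\le1,\qquad\|h-\nabla^2\ell\,u\|\le\rho/2.\tag{2}
$$

Let $\Lambda=\nu+\gamma$. By (1), $F+\frac\Lambda2\|\cdot\|^2$ is convex. Since $F$ can be nonsmooth, we measure stationarity by the gradient norm of its Moreau envelope [14]:
$$
\hat\theta=\arg\min_w\{F(w)+\Lambda\|w-\theta\|^2\},\qquad\mathcal G(\theta)=2\Lambda\|\theta-\hat\theta\|.
$$
Strong convexity gives $\mathcal G(\theta)\le2\|\nabla F(\theta)\|$ wherever $F$ is differentiable. Lower bounds for $\mathcal G$ therefore also apply to $\|\nabla F\|$.

### 2.2 Counting Propagations

A *propagation* returns $\ell(\theta,\xi)$ and $\nabla\ell(\theta,\xi)$ at a point chosen by the algorithm. A *first* propagation uses a fresh independent $\xi$. An *extra* propagation uses any mini-batch drawn earlier. We write $K$ for the number of extra propagations.

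The algorithm may be randomized, may query anywhere, and has unlimited memory. It is *$\epsilon$-accurate* if its output satisfies $\mathbb E\,\mathcal G\le\epsilon$ on every instance obeying Assumption 1. It is *dimension-free* if its total number of propagations has a bound independent of $d$.

### 2.3 Lower Bound on Extra Propagations

Define
$$
K_*=\min\Big\{\frac{\Delta\gamma^3}{\epsilon^4},\ \frac{\Delta\gamma^2}{\sqrt\mu\,\epsilon^3}\Big\}.
$$

**Theorem 1.** *Let $\mu\le c$, $\Delta\le\gamma$ and $\epsilon\le c\Delta$. For every $T\ge1$ there is a dimension $d\le(T/\epsilon)^C$ with the following property. Every $\epsilon$-accurate algorithm in dimension $d$ that makes at most $T$ propagations has*
$$
\mathbb EK\ge cK_*
$$
*on some instance. In this instance $\|\nabla\ell\|\le1$, and $L$ is convex and minimized at $0$.*

The proof is in Appendix A. The bound does not depend on $T$. In particular, any schedule $p(t)$ for G-RST that is accurate in all dimensions must have $\sum_tp(t)\ge cK_*$, and the same count binds adaptive triggers and methods that reuse old gradients.

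The range $\Delta\le\gamma$ fits training that has already minimized the loss, since at a global minimizer of $L$ the gap of $F$ is at most $\gamma\sigma$. For larger $\Delta$, the theorem applies with $\Delta$ replaced by $\gamma$.

### 2.4 Convergence Analysis of G-RST

With constant probability $p$ and $\theta_0=0$, the G-RST update of [5] is
$$
\theta_{t+1}=\theta_t-\eta\Big(\nabla\ell(\theta_t,\xi_t)+\frac{\gamma X_t}{p}\,h(\theta_t,\xi_t)\Big),\qquad X_t\sim\mathrm{Bernoulli}(p).\tag{3}
$$

**Theorem 2.** *Let $\epsilon\le\min\{\gamma,\Delta\}$, $\rho\le\epsilon/(4\gamma)$ and $\eta=c\epsilon^2/(\Lambda(\sigma^2+\gamma^2/p))$. After $\lceil C\Delta\Lambda(\sigma^2+\gamma^2/p)\epsilon^{-4}\rceil$ iterations, a uniformly chosen iterate of (3) is $\epsilon$-accurate. For $p=\gamma^2/\sigma^2$,*
$$
\mathbb EK=O(\Delta\Lambda\gamma^2\epsilon^{-4}).
$$

The proof is in Appendix B.1. For $\mu=0$ and $\nu\le\gamma$, it matches Theorem 1. The two bounds also reach the minimax objective
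$$
F^{\rm sam}(\theta)=\mathbb E\max_{\|e\|\le\gamma}\ell(\theta+e,\xi).
$$

**Corollary 1.** *Let $\mu=0$, $\nu\le\gamma$, $\Delta\le\gamma$ and $9\gamma^{3/2}\le\epsilon\le c\Delta$. Keep Assumption 1, and define accuracy using $F^{\rm sam}$ in place of $F$. The least worst-case value of $\mathbb EK$ among dimension-free $\epsilon$-accurate algorithms is $\Theta(\Delta\gamma^3\epsilon^{-4})$.*

## 3 Understanding the Lower Bound

Put $\delta\asymp\epsilon/\gamma$ and $\lambda\asymp\max\{\sqrt\mu,\delta\}$. The hard instance hides $N\asymp\Delta/(\epsilon\lambda)$ unit vectors, which we call *passwords*. To reach a stationary point, an algorithm must achieve constant correlation with each of them. The construction has three ingredients.

**Passwords are stored in the Hessian.** Each password appears, with strength $\delta$, as the mean of one noisy column of the sample Hessian. The columns are attached to random directions that change with the mini-batch. A first propagation is almost orthogonal to these directions. An extra propagation can read one linear combination of the columns. Each password therefore costs about $\delta^{-2}$ extra propagations.

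**Normalization switches quickly between passwords.** The penalty gradient is $\nabla^2\ell\,u$. If $\|\nabla\ell\|\asymp\lambda^2$, then $u$ can turn through a constant angle within distance $\lambda$, although $\nabla^3\ell$ is bounded. A new column becomes relevant after each such move. This is how the penalty becomes harder than a smooth objective.

**A tree supplies the descent.** Our embedding of features of length $\lambda$ into $\|\nabla\ell\|$ has bounded third derivatives only if their total height is $O(\lambda^2)$. This is far too little for $N$ passwords. We therefore group short stages into longer ones. Each longer stage takes over the descent accumulated by its group. With growing group sizes, the whole hierarchy loses only a constant factor.

## 4 General Framework for Stabilized Normalization

For $\mu>0$ we have $-I\preceq\nabla^2r\preceq(1+1/\mu)I$. Standard variance reduction pays for the upper bound and costs $\mu^{-1}\epsilon^{-3}$. Using both bounds lowers this to $\mu^{-1/2}\epsilon^{-3}$.

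Write $F=F_0+\mathbb E\varphi$ in one of the following two ways.

| Splitting | $F_0$ | $\varphi$ | $\bar a$ | $b$ | $s$ |
|---|---|---|---|---|---|
| (a) | $L$ | $\gamma r$ | $\Lambda$ | $2\gamma/\mu$ | $\gamma$ |
| (b) | $0$ | $\ell+\gamma r$ | $2$ | $2+\gamma/\mu$ | $2\sigma$ |

Gradients of $r$ are computed by (2). In splitting (a), $\nabla F_0$ is estimated by averaging first propagations.

**Algorithm 1: Recursive Randomized Sharpness-Aware Training**

**Input:** $n=\lceil Cs^2/\epsilon^2\rceil$, $\ \alpha=\min\{1/(8b),1/(4\sqrt{n\bar ab})\}$, $\ p=\min\{1,1/(4\alpha)\}$, $\ \eta=p\alpha$, $\ M=\lceil C\Delta/(\eta\epsilon^2)\rceil$.

1. Set $\theta_0=0$. Let $m_0$ be the average of $\nabla\varphi(\theta_0,\cdot)$ over $n$ fresh mini-batches.
2. For $t=0,\dots,M-1$:
   - Set $\theta_{t+1}=\theta_t-\eta(\nabla F_0(\theta_t)+m_t)$.
   - With probability $q_t=\max\{p/n,2/(t+2)\}$, recompute $m_{t+1}$ at $\theta_{t+1}$ as in step 1.
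   - Otherwise draw $X_t\sim\mathrm{Bernoulli}(p)$ and a fresh $\xi_t$, and set $m_{t+1}=m_t+\frac{X_t}{p}\big(\nabla\varphi(\theta_{t+1},\xi_t)-\nabla\varphi(\theta_t,\xi_t)\big)$.
3. Return one of $\theta_0,\dots,\theta_{M-1}$ uniformly at random.

**Theorem 3.** *Let $\epsilon\le\min\{\gamma\sqrt\mu,\Delta,1/2\}$. Take $1/\rho$ and the sample size for $\nabla F_0$ to be sufficiently large polynomials in $\sigma,\Delta,1/\epsilon$. Then Algorithm 1 is dimension-free and returns a point with $\mathbb E\|\nabla F\|\le\epsilon/2$. With splitting (a),*
$$
\mathbb EK=O\Big(\frac{\Delta\gamma\sqrt{\gamma\Lambda}}{\sqrt\mu\,\epsilon^3}+\frac{\gamma^2}{\epsilon^2}\log\frac1\epsilon\Big).
$$
*With splitting (b), the expected total number of propagations is*
$$
O\Big(\frac{\Delta\sigma\sqrt b}{\epsilon^3}+\frac{\Delta b}{\epsilon^2}+\frac{\sigma^2}{\epsilon^2}\log\frac\sigma\epsilon\Big).
$$

The proof is in Appendix B.2. Combining Theorem 1 with Theorem 2 for $\sqrt\mu\le\epsilon/\gamma$, and with Theorem 3 otherwise, gives two corollaries. Both concern dimension-free $\epsilon$-accurate algorithms.

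**Corollary 2.** *Let $\mu\le c$, $\nu\le\gamma$, $\Delta\le\gamma$, $\epsilon\le1/2$ and $\epsilon\log(1/\epsilon)\le c\Delta$. The least worst-case value of $\mathbb EK$ is $\Theta(K_*)$, with absolute constants.*

**Corollary 3.** *Fix $\gamma,\sigma,\nu,\Delta$. As $\epsilon\to0$, uniformly in $0\le\mu\le c$, the least worst-case expected numbers of extra propagations and of all propagations are both*
$$
\Theta\big(\min\{\epsilon^{-4},\mu^{-1/2}\epsilon^{-3}\}\big).
$$

For the same sample losses and a bounded initial gap of $L$, a stationary point of $L$ costs $O(\epsilon^{-3})$ propagations [11]. The unstabilized penalty thus raises the optimal worst-case cost by a factor $\Omega(1/\epsilon)$.

## 5 Conclusion

In high dimension, first propagations cannot replace the extra ones needed to optimize the gradient-norm penalty. Their optimal number is of order $\epsilon^{-4}$, which G-RST attains, and a stabilizer $\mu\gg\epsilon^2$ lowers it to $\mu^{-1/2}\epsilon^{-3}$. These are worst-case statements about optimization with independent mini-batches, and they do not address test error. The exact dependence on the parameters remains open when $\Delta\gg\gamma$ or $\nu\gg\gamma$.

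## A Proof of Theorem 1

### A.1 Two Elementary Lemmas

In any dimension, let $\pi(w)=w/\sqrt{1+\|w\|^2}$. Its first three derivatives are bounded by an absolute constant, and
$$
\pi'(w)=\frac{I-\pi(w)\pi(w)^\top}{\sqrt{1+\|w\|^2}}.
$$

**Lemma 1.** *Let $u$ be a unit vector with $t=\langle u,\pi(X)\rangle\le1/2$. Let $\kappa\in[1/8,1/4]$, and let $g,h\ge0$ with $\max\{g,h\}\ge1$. Then*
$$
\|\kappa X-hu-g\pi'(X)u\|\ge1/32.
$$

*Proof.* Put $m=\sqrt{1+\|X\|^2}$ and $A=g/m$. The vector equals $-(h+A)u+(At+\kappa m)\pi(X)$.

Its inner product with $u$ is $-h-A(1-t^2)+\kappa mt$. If $h+A\ge\kappa m$, this is at most $-\kappa m/4$, both for $|t|\le1/2$ and for $t<-1/2$.

Otherwise $\kappa m>1/m$, so $m^2>4$. The inner product with $\pi(X)$ is then
$$
-ht-At/m^2+\kappa m(1-m^{-2})\ge\kappa m/4.\qquad\square
$$

**Lemma 2.** *Let $\bar F$ be continuous with $\sup|F-\bar F|\le e$, and let $\bar\theta$ minimize $\bar F+\Lambda\|\cdot-\theta\|^2$. Then*
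$$
\big|2\Lambda\|\theta-\bar\theta\|-\mathcal G(\theta)\big|\le4\sqrt{\Lambda e}.
$$

*Proof.* The function $F+\Lambda\|\cdot-\theta\|^2$ is $\Lambda$-strongly convex, and $\bar\theta$ minimizes it up to $2e$. Hence $\|\bar\theta-\hat\theta\|\le2\sqrt{e/\Lambda}$. $\square$

### A.2 The Tree Potential

We first build an instance whose derivatives are bounded by an absolute constant, with stabilizer $\tilde\mu$. It is rescaled in Section A.6. The parameters are $\delta>0$, an integer $N_*\ge2$, a large integer $D$, and
$$
\lambda=\max\{\sqrt{\tilde\mu},C_1\delta\}.
$$
Here $C_1$ is a large absolute constant. We assume that $\lambda$ and $\delta\lambda N_*$ are below a sufficiently small absolute constant.

**The tree.** Let $J$ be the largest integer with $2^{J(J+1)/2}\le N_*$. Set $n_k=2^k$ for $k<J$, and write $N_k=n_1\cdots n_k$ with $N_0=1$. Set $n_J=\lfloor N_*/N_{J-1}\rfloor$. Then $N:=N_J\in[N_*/2,N_*]$ and $2^k\le n_k\le2^{2k+1}$. Consequently
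$$
\sum_k\frac1{n_k}\le1,\qquad\sum_k\frac{n_k}{N_{k-1}^{1/3}}\le C.\tag{4}
$$
Take a tree with root at level $J$, in which each node of level $k\ge1$ has $n_k$ ordered children. It has $N$ leaves, at level $0$. Write $v^+$ for the parent of $v$, and put
$$
\lambda_k=\lambda N_k^{2/3},\qquad b_k=2\delta\lambda_k.
$$

**The hidden vectors.** Each non-root node $v$ has a variable $x_v\in\mathbb R^D$ and a unit *key* $u_v$. Each leaf also has a unit *password* $p_v$. All passwords share one variable $y\in\mathbb R^D$. With $k(v)$ the level of $v^+$, define the *overlaps*
$$
t_v=\langle u_v,\pi(x_v/\lambda_{k(v)})\rangle,\qquad a_v=\langle p_v,\pi(y/\lambda)\rangle.
$$

**The weights.** Fix a smooth nondecreasing $\Psi$ that is $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$, with $|\Psi^{(m)}|\le C\sqrt{1-\Psi}$ for $m=1,2,3$. The usual step built from $e^{-1/t}$ has this property.

Fix also a smooth nondecreasing $S$ with $0\le S\le C_S$, which vanishes on $(-\infty,1/8]$ and has $S'\ge C_S$ on $[1/4,1/2]$. The constant $C_S$ depends only on $\Psi$ and is chosen in Lemma 5.

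For a non-root node $v$, let
$$
w_v=(1-\Psi(t_v))\prod_{v'\text{ an earlier sibling of }v}\Psi(t_{v'}),\qquad W_v=W_{v^+}w_v,
$$
with $W_{\rm root}=1$. On each level the $W_v$ sum to at most one. Let $W\in\mathbb R^N$ collect the weights of the leaves. Put $\chi_v=\Psi(a_v)$ for a leaf. For any other node put $\chi_v=\Psi(t_{v'})$, where $v'$ is its last child.

**The potential.** Let $B_0=0$ and $B_k=(n_k+1)(B_{k-1}+(2+C_S)b_k)$. Set $f_v=0$ for leaves. For $v$ of level $k\ge1$, summing over its children $j$, set
$$
f_v=\sum_jw_j\big[f_j-b_k\chi_j(1+t_j)\big]-\sum_j\big[(B_{k-1}+2b_k)\Psi(t_j)+b_kS(t_j)\big].\tag{5}
$$
Let $f=f_{\rm root}$. Partial derivatives in the overlaps treat them as independent variables.

**Lemma 3.** *The potential has the following properties.*

1. *$f(0)=0$, $-B_J\le f\le0$, and $B_k\le C\delta\lambda N_k$.*
2. *For non-root nodes and for leaves, respectively,*
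$$
-\frac{\partial f}{\partial t_v}\ge b_{k(v)}\big(W_{v^+}S'(t_v)+W_v\chi_v\big),\qquad-\frac{\partial f}{\partial a_v}=b_1W_v\Psi'(a_v)(1+t_v).
$$
*The absolute values of all these partial derivatives sum to at most $CB_J$.*
3. *There is a decomposition $f=\sum_{k=1}^Jf^{(k)}$ with $\|\nabla^mf^{(k)}\|\le CB_k\lambda_{k-1}^{-m}$ for $0\le m\le3$. Also $\|\nabla^mW\|\le C\lambda^{-m}$. These derivatives are in $(x,y)$.*

*Proof.* Number the children of one node $1,\dots,n$, and write $\Psi_i=\Psi(t_i)$. For numbers $c_1,\dots,c_n$ and $c_{n+1}=0$,
$$
\sum_jc_jw_j=c_1+\sum_j(c_{j+1}-c_j)\prod_{i\le j}\Psi_i.
$$
This is multilinear in the $\Psi_i$. For a nonempty index set $I$, put $\Pi_I=\prod_{i<\max I,\ i\notin I}\Psi_i$. The mixed derivative in $(\Psi_i)_{i\in I}$ equals $\Pi_I$ times the difference between a convex combination of the $c_j$ and $c_{\max I}$. Thus
$$
\Big|\partial_I\sum_jc_jw_j\Big|\le\Pi_I\,\big(\max_{j\le n+1}c_j-\min_{j\le n+1}c_j\big).\tag{6}
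$$

*Part 1.* Induction in (5) gives $f_v(0)=0$ and $f_v\in[-B_k,0]$. Moreover,
$$
\frac{B_k}{N_k}=\Big(1+\frac1{n_k}\Big)\Big(\frac{B_{k-1}}{N_{k-1}}+2(2+C_S)\delta\lambda\frac{n_k^{2/3}}{N_{k-1}^{1/3}}\Big).
$$
The bound on $B_k$ follows from (4).

*Part 2.* The first bracket in (5) lies in $[-B_{k-1}-2b_k,0]$. By (6), differentiating the weights in $t_j$ contributes at most $(B_{k-1}+2b_k)\Psi'(t_j)$ in absolute value. The second sum in (5) offsets this contribution.

The function $f$ depends on $t_j$ only through $f_v$, with coefficient $W_v$, and possibly through $\chi_v$, with a nonpositive coefficient. This proves the inequality. The formula for $a_v$ is immediate.

Each child of a level-$k$ node $v$ has $|\partial f/\partial t_j|\le CW_v(B_{k-1}+b_k)$, except that the last child may have a further $CW_vb_{k+1}$ when $k<J$. Summing gives $C\sum_kB_k\le CB_J$.

*Part 3.* Differentiate along a unit direction with blocks $e_i$. For the children of a level-$k$ node, the $m$-th derivative of $\Psi_i$ is at most $C\lambda_k^{-m}\sqrt{1-\Psi_i}\,\|e_i\|$ in absolute value, for $1\le m\le3$. Apply (6) with arbitrary signs $c_j$. The $m$-th derivative of $(w_j)_j$ then has $\ell^1$ norm at most
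$$
C\lambda_k^{-m}\sum_{1\le|I|\le m}\Pi_I\prod_{i\in I}\sqrt{1-\Psi_i}\,\|e_i\|.
$$
The number $\Pi_I\prod_{i\in I}(1-\Psi_i)$ is the probability that independent trials with success probabilities $\Psi_i$ have their first $|I|$ failures at $I$. For each size of $I$, these numbers sum to at most one. By Cauchy–Schwarz, the display is at most $C\lambda_k^{-m}$.

Now apply the product rule along paths of the tree, summing over the lowest level first. Each undifferentiated level contributes a factor at most one, and at most three levels are differentiated. Since $\sum_{j\ge k}\lambda_j^{-1}\le C\lambda_k^{-1}$, the weights $W_v$ on level $k-1$ have $m$-th derivative of $\ell^1$ norm at most $C\lambda_k^{-m}$. This covers $W$.

Unrolling (5) gives the decomposition, with
$$
f^{(k)}=-\sum_{v\text{ of level }k-1}\Big[b_kW_v\chi_v(1+t_v)+W_{v^+}\big((B_{k-1}+2b_k)\Psi(t_v)+b_kS(t_v)\big)\Big].
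$$
Every overlap here has length scale at least $\lambda_{k-1}$, so the product rule gives the claimed bound. $\square$

### A.3 The Instance

The variable is $\theta=(x,y,z,\omega)$, with $z\in\mathbb R^D$ and $\omega\in\mathbb R$. Let $P\in\mathbb R^{D\times N}$ have the passwords as columns, and suppose $\|P\|\le2$. Define
$$
V=\frac{\|z\|^2}2+\frac{\delta\|y\|^2}{12\lambda}+\sum_v\frac{\delta\|x_v\|^2}{12\lambda_{k(v)}},\qquad U=\sqrt{1+2V}-1.
$$
The function $U$ is convex, and its first three derivatives are bounded by $C$.

A sample consists of four independent objects:

- a uniform type in $\{A,B,C\}$;
- a uniform sign $\iota$;
- a uniformly random $D\times(N+1)$ matrix $\Omega$ with orthonormal columns;
- a $D\times(N+1)$ matrix $\Xi$ with independent $\mathcal N(0,1/D)$ entries, conditioned on $\|\Xi\|\le2$.

Columns are indexed by $0$ and by the leaves. Put
$$
\psi=(\psi_0,\psi')=\Omega^\top\pi(z),\qquad q=(D^{-1/4},\pi(\psi')),
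$$
$$
Z=\Xi+3\delta\,[0,P],\qquad o=\big(\sqrt{2-\|W\|^2},\,W\big).
$$
According to the type, the sample loss is $\iota\ell_A$, $\iota\ell_B$ or $\gamma U+\iota\omega$, where
$$
\ell_A=\frac{\pi(\psi_0)}{100}+\sum_{k=1}^J\lambda_{k-1}\pi(\psi_0/\lambda_{k-1})f^{(k)},\qquad\ell_B=\lambda^3\langle o,\pi(\psi/\lambda)\rangle-\langle\pi(y),Zq\rangle.
$$
Thus $L=\gamma U/3$.

Put $g_A=1/100+f$ and $g_B=\lambda^2o-3\delta(0,P^\top\pi(y))$. Define
$$
\bar r_A=\sqrt{\tilde\mu^2+\frac{g_A^2}{1+\|z\|^2}},\qquad\bar r_B=\sqrt{\tilde\mu^2+\frac{\|g_B\|^2}{1+\|z\|^2}},\qquad\bar r_C=\sqrt{\tilde\mu^2+1+\gamma^2\|\nabla U\|^2},
$$
and let $\Phi=U+\bar r_A+\bar r_B+\bar r_C$.

**Lemma 4.** *The first three derivatives of every sample loss are bounded by an absolute constant $C_0\ge1$. The objective $\tilde F$ of this instance satisfies*
$$
\sup|\tilde F-\gamma\Phi/3|\le C\gamma\big(\sqrt{N/D}+D^{-1/4}\big).
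$$
*Moreover, $\Phi(0)-\inf\Phi\le C\delta\lambda N$.*

*Proof.* Regard $\ell_A$ and $\ell_B$ as functions of $(x,y,\psi)$. By Lemma 3,
$$
\|\nabla^m\ell_A\|\le C+C\sum_kB_k\lambda_{k-1}^{1-m}.
$$
For $m=1$ the sum is at most $2B_J$. For $m=3$ it is at most $C(\delta/\lambda)\sum_kn_kN_{k-1}^{-1/3}\le C$. The case $m=2$ follows by Cauchy–Schwarz.

The first term of $\ell_B$ has $m$-th derivative at most $C\lambda^{3-m}$. The second has bounded derivatives because $\|Z\|\le3$. Composition with $z\mapsto\psi$ preserves these bounds.

For fixed $\theta$ we have $\mathbb E\|\psi\|^2\le(N+1)/D$. Replacing $\psi$ by $0$ changes the gradient in $(x,y,\psi)$ by at most $C\|\psi\|$. At $\psi=0$, the $x$-gradient vanishes and the $y$-gradient is $O(D^{-1/4})$. The $\psi$-gradient is $(g_A,0)$ for type $A$. For type $B$ it is $g_B$, up to an error at most $\|\Xi^\top\pi(y)\|$, whose mean is $O(\sqrt{N/D})$.

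A $\psi$-gradient $g$ produces the $z$-gradient
$$
\frac{\Omega g-\pi(z)\langle\psi,g\rangle}{\sqrt{1+\|z\|^2}},
$$
whose norm is $\|g\|/\sqrt{1+\|z\|^2}+O(\|\psi\|)$. This proves the approximation for types $A$ and $B$. For type $C$ it is exact.

Finally, $\bar r_C$ is minimized at $0$, and $\|o\|=\sqrt2$. Hence
$$
\Phi(\theta)-\Phi(0)\ge0.7\min\{V,1\}-B_J-6\delta\|\pi(y)\|-\tfrac1{50}\min\{\|z\|^2/2,1\}.
$$
This is positive for $V\ge1$. For $V\le1$ it is at least $-B_J-C\delta\lambda$. $\square$

### A.4 Stationary Points Complete the Tree

**Lemma 5.** *If $\|\nabla\Phi(\theta)\|<\delta/64$, then the last child $v_*$ of the root has $t_{v_*}>1/2$.*

*Proof.* We have $\|g_B\|\ge\lambda^2$ and
$$
\|g_B\|^2=2\lambda^4-6\delta\lambda^2\langle W,P^\top\pi(y)\rangle+9\delta^2\|P^\top\pi(y)\|^2.
$$
Together with (6), this gives
$$
\Big|\frac{\partial\bar r_B}{\partial t_v}\Big|\le6\delta W_{v^+}\Psi'(t_v)\|\pi(y)\|,\tag{7}
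$$
$$
\nabla_y\bar r_B=-\frac{3\delta\,\pi'(y)P\big(\lambda^2W-3\delta P^\top\pi(y)\big)}{(1+\|z\|^2)\bar r_B},\qquad\|\nabla_y\bar r_B\|\le6\delta.\tag{8}
$$

*Step 1: $V\le1/50$.* Differentiate along the radial vector $(x,y,z)$. The derivative of $U$ is $2V/\sqrt{1+2V}$, and that of $\bar r_C$ is nonnegative. Every overlap has radial derivative at most one in absolute value. By Lemma 3, (7) and (8), the radial derivative of $\bar r_A+\bar r_B$ is at least
$$
-\tfrac1{100}-C\Big(B_J+\lambda^2+\delta\sum_kn_k\Big)\ge-\tfrac1{50}.
$$
Here we used $\sum_kn_k\le CN^{1/3}\le C\delta^{-2/3}$, which follows from (4).

Since $\delta\lambda_J\le(\delta\lambda)^{1/3}$ is small, we also have $\delta\|(x,y,z)\|\le\sqrt V$. Therefore
$$
\frac{2V}{\sqrt{1+2V}}\le\frac1{50}+\frac{\sqrt V}{64},
$$
which forces $V\le1/50$.

It follows that $\|z\|^2\le1/25$ and $1/2\le\partial\bar r_A/\partial f\le1$. Direct differentiation gives
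$$
\nabla(U+\bar r_C)=\Big[I+\frac{\gamma^2(\nabla^2V-\|\nabla U\|^2I)}{\bar r_C\sqrt{1+2V}}\Big]\frac{\nabla V}{\sqrt{1+2V}},\qquad\|\nabla U\|^2\le2V.
$$
So in each block $x_v$ or $y$, this gradient equals $\delta\kappa X$ for some $\kappa\in[1/8,1/4]$. Here $X$ is $x_v/\lambda_{k(v)}$ or $y/\lambda$.

*Step 2: $\|y\|\le C_y\lambda$.* Since $b_1\le8\delta\lambda$, Lemma 3 gives $\|\nabla_y\bar r_A\|\le16\|\Psi'\|_\infty\delta$. With (8) and Step 1, the claim holds for $C_y=8(16\|\Psi'\|_\infty+7)$. We fix
$$
C_S=1+6\|\Psi'\|_\infty C_y.
$$

*Step 3: induction on the level.* We show that $W_v=1$ implies that the overlap defining $\chi_v$ exceeds $1/2$. Applied to the root, this proves the lemma.

Let $v$ be a leaf with $W_v=1$, so that $PW=p_v$. For large $C_1$, Step 2 and $\tilde\mu\le\lambda^2$ give $\bar r_B\le2\lambda^2$. By (8),
$$
\nabla_y\bar r_B=-\delta hp_v+O\big(\delta(\lambda^2+\delta/\lambda)\big),\qquad h\in[1,3].
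$$
The error is at most $\delta/64$. By Lemma 3, $\nabla_y\bar r_A=-\delta g\,\pi'(y/\lambda)p_v$ with $g\ge0$. If $a_v\le1/2$, Lemma 1 gives $\|\nabla_y\Phi\|\ge\delta/64$, a contradiction.

Now let $v$ have level $k\ge1$ and $W_v=1$. By Lemma 1, no child $j$ can satisfy both
$$
t_j\le\tfrac12\qquad\text{and}\qquad-\frac{\partial(\bar r_A+\bar r_B)}{\partial t_j}\ge\delta\lambda_k.\tag{9}
$$
If $t_j\in[1/4,1/2]$, then Lemma 3 and (7) bound the left side of the second inequality below by $C_S\delta\lambda_k-6\|\Psi'\|_\infty C_y\delta\lambda\ge\delta\lambda_k$. So no child has its overlap in this interval.

Suppose some child has $t_j<1/4$, and take the first one. Then $W_j=1$, so $\chi_j=1$ by induction. The derivative in (7) vanishes, and Lemma 3 gives (9), a contradiction. Hence every child has $t_j>1/2$. $\square$

### A.5 The Cost of Completing the Tree

Draw all keys and passwords independently and uniformly from the unit sphere. In this section $\Xi$ is an unconditioned Gaussian matrix. Regard the output as a final query that receives no answer, so there are at most $T+1$ queries.

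We use the spherical cap bound $\Pr(\langle u,w\rangle\ge t)\le e^{-Dt^2/2}$ for $\|w\|\le1$. For a leaf $v$, let $E_v$ be the event that some query has $a_v>1/4$.

**Lemma 6.** *Outside an event of probability at most $4N(T+1)e^{-D/128}$, if some query has $t_{v_*}>1/4$, then every $E_v$ occurs.*

*Proof.* Fix a non-root node $v$, and condition on all randomness except $u_v$. Run the algorithm on the modified losses in which $t_v$ is replaced by $0$. Its queries are independent of $u_v$. They all have $|t_v|<1/8$, except with probability $2(T+1)e^{-D/128}$.

Near a point with $|t_v|<1/8$, the true and modified losses differ by a smooth multiple of $W_v\chi_v$. This function is nonnegative, so its gradient vanishes wherever it vanishes. The two runs therefore choose the same queries up to and including the first one with $W_v\chi_v>0$.

Take a union bound over the at most $2N$ nodes. Call $v$ *raised* if some query has $t_v>1/4$. Outside the exceptional event, every raised node has a query with $W_v\chi_v>0$. Its earlier siblings are then raised. So is its last child, or $E_v$ occurs if $v$ is a leaf. Starting from $v_*$, this reaches every leaf. $\square$

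**Lemma 7.** *Let $D\ge(T/\delta)^C$. If $\Pr(E_v)\ge1/2$ for every leaf, then $\mathbb EK\ge cN/\delta^2$.*

*Proof.* Once the first query point of a sample is chosen, reveal its type, $\iota$ and $\Omega$. An answer of type $B$ depends on $Z$ only through $Z^\top\pi(y)$ and $Zq$. We expose these by Gram–Schmidt orthogonalization, separately for each sample.

Let $\mathcal Y$ and $\mathcal Q$ be the spans of the vectors $\pi(y)$ and $q$ from earlier queries to this sample. At a new query, perform two steps.

1. If $\pi(y)\notin\mathcal Y$, let $e$ be the new orthonormal direction. Reveal the projection of $Z^\top e$ onto $\mathcal Q^\perp$, and add $e$ to $\mathcal Y$.
2. If $q\notin\mathcal Q$, let $\hat q$ be the new orthonormal direction. Reveal the projection of $Z\hat q$ onto $\mathcal Y^\perp$, and add $\hat q$ to $\mathcal Q$.

The revealed data determine $Z^\top\pi(y)$ and $Zq$. They are projections of $Z$ onto mutually orthogonal subspaces, each chosen from the past. Given the past and the hidden vectors, each observation is therefore Gaussian with covariance $I/D$ on its subspace. Its mean is the corresponding projection of $3\delta[0,P]$.

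Write $\hat q_i$ for the direction in step 2 of query $i$. Set $\hat q_i=0$ if that step does not occur.

Fix a leaf $v$. Condition on the keys, the other passwords and the algorithm's random seed. Replace $\chi_v$ by $0$ in the losses. This changes nothing up to and including the choice of the first query with $a_v>1/4$, and we stop the process there. All answers now depend on $p_v$ only through the revealed observations.

Define a reference process with the same law of $p_v$ and the same stopping rule. In it, the means of the observations are computed with $p_v$ replaced by zero, and step 1 uses covariance $I$. Its unstopped query sequence is independent of $p_v$. So $E_v$ has reference probability at most $(T+1)e^{-D/32}$.

The conditional relative entropy of a true observation with respect to the reference one is at most $(N+1)\log D$ in step 1. In step 2 it is at most $\frac92D\delta^2\hat q_{i,v}^2$. Apply the chain rule and the inequality
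$$
\mathsf P(E)\log\frac1{\mathsf Q(E)}\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\log2.
$$
This gives
$$
\frac12\Big(\frac D{32}-\log(T+1)\Big)\le\log2+T(N+1)\log D+\frac92D\delta^2\,\mathbb E\sum_i\hat q_{i,v}^2.
$$
We have enlarged the last sum from the stopped run to the whole true run. Since $N\le\delta^{-2}$ and $D$ is large, it follows that $\mathbb E\sum_i\hat q_{i,v}^2\ge c/\delta^2$.

Now sum over the leaves. An extra propagation contributes $\sum_v\hat q_{i,v}^2\le1$. For a first propagation $\hat q_i=q/\|q\|$, so its contribution is at most $\sqrt D\,\|\psi\|^2$. The query point is then independent of $\Omega$, and this has mean at most $(N+1)/\sqrt D$. Hence
$$
\frac{cN}{\delta^2}\le\mathbb EK+\frac{T(N+1)}{\sqrt D},
$$
which proves the lemma. $\square$

### A.6 Choice of Parameters

Take
$$
\tilde\mu=C_0\mu,\qquad\delta=1000C_0\epsilon/\gamma,\qquad N_*=\Big\lfloor\frac{c_1\Delta}{\gamma\delta\lambda}\Big\rfloor,\qquad D=\lceil(T/\epsilon)^C\rceil,
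$$
where $c_1$ is a small absolute constant. The hypotheses of Theorem 1 give $N_*\ge2$ and the smallness conditions of Section A.2.

Divide all sample losses by $C_0$. The objective with stabilizer $\mu$ is then $F=\tilde F/C_0$. By Lemma 4, the instance satisfies Assumption 1 whenever $\|P\|\le2$. It has $\|\nabla\ell\|\le1$, and $L$ is convex and minimized at $0$. Its dimension is at most $(2N+2)D+1$.

An $\epsilon$-accurate algorithm outputs $\theta$ with $\mathcal G(\theta)\le4\epsilon$ with probability at least $3/4$. Apply Lemma 2 with $\bar F=\gamma\Phi/(3C_0)$. By Lemma 4 and the choice of $D$,
$$
\|\nabla\bar F(\bar\theta)\|=2\Lambda\|\theta-\bar\theta\|\le5\epsilon.
$$
Thus $\|\nabla\Phi(\bar\theta)\|\le15C_0\epsilon/\gamma<\delta/64$, and $\|\theta-\bar\theta\|\le\delta\le\lambda/4$. Lemma 5 shows that $t_{v_*}>1/4$ at $\theta$.

We have $\Pr(\|\Xi\|>2)\le e^{-cD}$ by the standard Gaussian matrix bound. The cap bound and Gershgorin's theorem give $\Pr(\|P\|>2)\le2N^2e^{-D/(2N^2)}$. Removing both norm restrictions therefore changes all probabilities, and $\mathbb EK$, by less than $1/100$.

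Lemma 6 now gives $\Pr(E_v)\ge1/2$ for every leaf. By Lemma 7, some admissible choice of hidden vectors has
$$
\mathbb EK\ge\frac{cN}{\delta^2}\ge\frac{c\,\Delta\gamma^2}{\epsilon^3\max\{\sqrt\mu,\epsilon/\gamma\}}=cK_*.\qquad\square
$$

## B Proof of Theorems 2 & 3 and Corollary 1

### B.1 Proof of Theorem 2

Let $\mathcal M(\theta)=F(\hat\theta)+\Lambda\|\hat\theta-\theta\|^2$, and write one step of (3) as $\theta^+=\theta-\eta g$. Conditionally on $\theta$,
$$
\mathbb E\mathcal M(\theta^+)\le\mathcal M(\theta)+2\Lambda\eta\langle\hat\theta-\theta,\mathbb Eg\rangle+\Lambda\eta^2\mathbb E\|g\|^2.
$$
Strong convexity gives $F(\theta)-F(\hat\theta)\ge\frac32\Lambda\|\hat\theta-\theta\|^2$. With (1) and (2),
$$
\langle\hat\theta-\theta,\mathbb Eg\rangle\le-\Lambda\|\hat\theta-\theta\|^2+\frac{\gamma\rho}2\|\hat\theta-\theta\|\le\frac{-\mathcal G^2+\gamma^2\rho^2}{8\Lambda}.
$$

The penalty is $\gamma$-Lipschitz, so optimality of $\hat\theta$ gives $\|\nabla L(\hat\theta)\|\le\mathcal G+\gamma$. Since $\Lambda\le2$, we get $\|\nabla L(\theta)\|\le\gamma+3\mathcal G/\Lambda$. Hence
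$$
\mathbb E\|g\|^2\le36\,\mathcal G^2/\Lambda^2+6(\sigma^2+\gamma^2/p).
$$
Because $\epsilon\le\gamma\le\Lambda$ and $\sigma\ge1$, the step size satisfies $\eta\le\Lambda/288$. Summing over $M$ iterations yields
$$
\frac1M\sum_{t<M}\mathbb E\,\mathcal G(\theta_t)^2\le\frac{8\Delta}{\eta M}+2\gamma^2\rho^2+48\Lambda\eta(\sigma^2+\gamma^2/p).
$$
The stated parameters make this at most $\epsilon^2$. Finally, $\mathbb EK=pM$. $\square$

### B.2 Proof of Theorem 3

In both splittings, $\nabla\varphi$ has variance at most $s^2$, and
$$
-a_0I\preceq\nabla^2F_0\preceq I,\qquad-a_1I\preceq\nabla^2\varphi\preceq bI,\qquad a_0+a_1=\bar a.
$$
Here $(a_0,a_1)=(\nu,\gamma)$ in (a) and $(0,2)$ in (b). In particular, $a_0\le1$ and $a_1\le b$.

Let $m_t$ denote the estimator formed with exact gradients of $\varphi$ along the actual iterates. Put $g_t=\nabla F_0(\theta_t)+m_t$. The actual step is $-\eta v_t$ with $v_t=g_t+e_t$. The error $e_t$ collects the sampling error for $\nabla F_0$ and the finite-difference errors. By (2), the latter total at most $(M+1)\gamma\rho/p$. Polynomial choices of the sample size and of $1/\rho$ therefore ensure
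$$
\mathbb E\|e_t\|^2\le\zeta^2:=\frac{c\epsilon^2}{1+(1+b)/\bar a}.
$$

**A step without refresh.** Let $A$ and $H$ be the averages of $\nabla^2F_0$ and $\nabla^2\varphi(\cdot,\xi_t)$ along the step. Then
$$
g_{t+1}=g_t-\eta\big(A+X_tH/p\big)v_t.
$$
Checking each eigenvalue shows that
$$
\langle v,Av\rangle\ge\|Av\|^2-2a_0\|v\|^2,\qquad\langle v,Hv\rangle\ge\|Hv\|^2/b-2a_1\|v\|^2.
$$
Let $\mathbb E_t$ average over $(X_t,\xi_t)$, and put $y_t=\mathbb E_t\|Hv_t\|^2$. We also have
$$
2\langle e_t,(A+\mathbb E_tH)v_t\rangle\le\tfrac12\|Av_t\|^2+\frac{y_t}{2b}+2(1+b)\|e_t\|^2,
$$
$$
\mathbb E_t\|(A+X_tH/p)v_t\|^2\le2\|Av_t\|^2+2y_t/p.
$$
Expand $\|g_{t+1}\|^2$, and use $\eta\le1/4$ and $\eta/p=\alpha\le1/(8b)$. This gives
$$
\mathbb E_t\|g_{t+1}\|^2\le\|g_t\|^2-\frac\eta by_t+4\eta\bar a\|v_t\|^2+2\eta(1+b)\|e_t\|^2.\tag{10}
$$
The error $g_t-\nabla F(\theta_t)$ receives a centered increment whose second moment is at most $\eta\alpha y_t$. The negative term in (10), multiplied by $\alpha b$, cancels it.

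**The potential.** Define
$$
Y_t=\mathbb E\|g_t-\nabla F(\theta_t)\|^2+\alpha b\,\mathbb E\|g_t\|^2,\qquad G_t=\mathbb E\|\nabla F(\theta_t)\|^2,
$$
$$
R_t=2s^2/n+\alpha bG_t,\qquad I_t=\alpha\eta b\big(4\bar a\,\mathbb E\|v_t\|^2+2(1+b)\zeta^2\big).
$$
A refresh at time $t$ gives potential at most $R_t$. Thus $Y_0\le R_0$ and
$$
Y_{t+1}\le(1-q_t)Y_t+q_tR_{t+1}+I_t.
$$
We have $q_0=1$. Since $1-q_j\le\min\{1-p/n,\ j/(j+2)\}$,
$$
\sum_{k\ge0}\prod_{j=t+1}^{t+k}(1-q_j)\le\min\{n/p,\ t+2\}\le2/q_t.
$$
Unroll the recursion and use $n\alpha^2\bar ab\le1/16$. With all sums over $t<M$,
$$
\sum Y_t\le2\sum R_t+\frac np\sum I_t\le\frac{4Ms^2}n+\frac14\sum G_t+\frac14\sum\mathbb E\|v_t\|^2+\frac{M(1+b)\zeta^2}{\bar a}.\tag{11}
$$

**Descent.** The function $F$ is $(1+b)$-smooth and $\eta(1+b)\le1/2$. Hence
$$
\mathbb EF(\theta_{t+1})\le\mathbb EF(\theta_t)-\frac\eta2G_t-\frac\eta4\mathbb E\|v_t\|^2+\eta(Y_t+\zeta^2).
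$$
Summing and inserting (11) gives
$$
\frac1{4M}\sum G_t\le\frac\Delta{\eta M}+\frac{4s^2}n+c\epsilon^2\le\frac{\epsilon^2}{16}.
$$
So the output satisfies $\mathbb E\|\nabla F\|\le\epsilon/2$.

**Cost.** Each gradient of $\varphi$ takes two propagations. The expected number of such gradients is at most
$$
2pM+n\Big(1+\sum_{t<M}q_t\Big)=O\Big(\frac{\Delta b}{\epsilon^2}+\frac{\Delta s\sqrt{\bar ab}}{\epsilon^3}+n\log\frac{2n}p\Big).
$$
In splitting (a), all other propagations are first propagations, and $\epsilon\le\gamma\sqrt\mu$ makes the first term at most a constant times the second. In splitting (b), there are no other propagations. Substituting the values of $\bar a,b,s$ gives both bounds. $\square$

### B.3 Proof of Corollary 1

Taylor's theorem gives $\sup|F^{\rm sam}-F|\le\gamma^2/2$. For $\|e\|\le\gamma$, the function $\ell(\cdot+e,\xi)-\ell(\cdot,\xi)$ has Hessian norm at most $\gamma$. Hence $F^{\rm sam}+\frac\Lambda2\|\cdot\|^2$ is convex, and its stationarity measure is well defined.

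Since $\Lambda\le2\gamma$, Lemma 2 shows that the two stationarity measures differ by at most
$$
4\sqrt{\Lambda\gamma^2/2}\le4\gamma^{3/2}\le\epsilon/2.
$$
Apply Theorem 1 with accuracy $3\epsilon/2$ and Theorem 2 with accuracy $\epsilon/2$. $\square$
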